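# The Price of Convex Confidence Sets for Inequalities Linear in Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the size, power and speed of the generalized conditional chi-squared test of Cox, Shi and Shimizu (2025) survives when the test is converted into a confidence interval. There are $k$ Gaussian moments with known variance and known Jacobian, the parameter of interest enters affinely, and all results concern the worst case over such models. Consider valid convex confidence sets that have power $\beta>2\alpha$ wherever the level-$\alpha$ test does. For a scalar parameter, the best of them needs $(1+o(1))\log\log k/(z_{1-\alpha}+z_\beta)^2$ times as many observations as the test, as $k\to\infty$. For two or more parameters, the factor is of exact order $k$. The two obvious conversions for a scalar parameter do much worse than the optimum. Bisection, started from the estimated identified set and run to convergence, has worst-case coverage exactly $P(\chi^2_k\le\chi^2_{1,1-\alpha})$. This is 43% for five moments at the nominal 95% level. The convex hull of the accepted values is valid, but it can need a factor of order $k$, and its upper endpoint is NP-hard to compute even with two moments.

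**Keywords:** Confidence Interval, Linear Program, Lower Bound, Moment Inequalities, Test Inversion

## 1 Introduction

We study confidence sets for a parameter $\theta$ that is restricted by linear inequalities involving estimated moments and nuisance parameters. Cox, Shi and Shimizu (2025), hereafter CSS, test a hypothesized value of $\theta$ with the generalized conditional chi-squared (GCC) test. It extends the test of Cox and Shi (2023), hereafter CS23, to estimated Jacobians. The test is uniformly asymptotically valid under a rank condition, adapts to slack inequalities, and costs two quadratic programs.

Applications call for an interval. CSS obtain one by inverting the test, and they locate its endpoints by bisection. Their theory, however, concerns one value of $\theta$ at a time. The degrees of freedom (DoF) of the test jump as $\theta$ moves, so the accepted values need not form an interval. We ask how far the guarantees of the test can be extended to intervals and, more generally, to convex sets.

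We work with $k$ Gaussian moments, known variance, known Jacobian, and $\theta$ entering affinely. The test is then valid in finite samples and the rank condition holds automatically. Any loss is due to the conversion alone.

The first contribution is a sharp bound for all procedures. We ask how many times more data a valid convex confidence set needs, in the worst model, to have power $\beta>2\alpha$ wherever the level-$\alpha$ test has it. As $k\to\infty$, the answer is asymptotic to

$$\frac{\log\log k}{(z_{1-\alpha}+z_\beta)^2}$$

for scalar $\theta$, where $z_p$ is the standard normal $p$-quantile. For two or more parameters it is of order $k$, which is also what projecting a confidence ball for all the moments achieves. The difference is geometric. As a scalar $\theta$ moves away from its estimate, the residual of the quadratic program can change direction only by growing in length. With two parameters there is no such restriction.

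The second contribution is the exact worst-case coverage of bisection. For every starting rule based on the estimated identified set, bisection run to convergence has worst-case coverage $P(\chi^2_k\le\chi^2_{1,1-\alpha})$. That is the coverage one would get by always using one DoF.

The third contribution concerns the natural repair, which is to report the convex hull of the accepted values. For scalar $\theta$ the hull can need a factor of order $k$ more data, where $\log\log k$ suffices. It is also NP-hard to compute, even with $k=2$, when the number of nuisance parameters is unrestricted.

Three lines of earlier work are relevant. The first concerns the shape of inverted confidence sets. Tests of nested hypotheses can be mutually incoherent (Gabriel, 1969; Schervish, 1996), and inverted sets can be disconnected (Mikusheva, 2010; Fay and Hunsberger, 2021). We know of no earlier calculation of the resulting loss for conditional chi-squared tests. Bai et al. (2026) show by simulation that the GCC test can over-reject when its rank condition fails. That problem is absent here.

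The second line is minimax testing. Iterated logarithms are a familiar cost of sequential and adaptive inference (Farrell, 1964; Spokoiny, 1996; Armstrong and Kolesár, 2018). Our scalar lower bound uses the truncated second moment method of that literature (Ingster and Suslina, 2003). Our upper bound learns separating directions on part of the sample, as Bai et al. (2026) do for a single hypothesis. The new step is to control all the directions along the path in $\theta$, in every model. Blanchard, Carpentier and Gutzeit (2018) show that testing a convex hypothesis can be as hard as estimating the mean, up to logarithmic factors. Our two-parameter bound embeds a hard problem of this kind. It avoids the logarithms by the random coding idea of Wyner (1975).

The third line is parametric programming. Solution paths can have exponentially many pieces (Murty, 1980; Mairal and Yu, 2012), and simplex paths can encode NP-hard problems (Disser and Skutella, 2019). Our reduction uses the iterated tent map, as in Yarotsky (2017), and simulates a circuit with geometrically decreasing weights, as in Fearnley et al. (2024). Its new feature is that the hard problem is hidden in the DoF.

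Section 2 gives the setup. Section 3 defines the test and the confidence sets. Section 4 states the three theorems, and Section 5 concludes. Appendix A proves the theorems, using lemmas from Appendix B.

## 2 Setup and Examples

We observe $n$ independent $N(\mu,I_k)$ vectors with sample mean $\bar\mu_n$. Any known positive definite variance can be reduced to $I_k$. A *model* consists of known matrices $B,D,G$ and a known vector $d$. For $\theta\in\mathbb R^q$, it defines the polyhedron

$$\mathcal M(\theta)=\{\nu\in\mathbb R^k:\ B\nu+D\delta\le d+G\theta\ \text{ for some }\delta\}.\tag{1}$$

We assume that $\mathcal M(\theta)$ is nonempty for some $\theta$. The numbers of inequalities and nuisance parameters are finite but unrestricted. The identified set is $\Theta(\mu)=\{\theta:\mu\in\mathcal M(\theta)\}$. The hypothesis $\theta\in\Theta(\mu)$ is hypothesis (3) of CSS with their matrix $\Pi$ known to be zero.

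**Example 1 (Intersection Bounds).** The inequalities $\mu_j+w_j\theta\le0$, $j=1,\dots,k$, with known $w_j>0$, give $k$ upper bounds on a scalar $\theta$. The bounds are estimated with different precisions.

**Example 2 (Parameters Bounded by Linear Programs).** CSS consider $\theta=\gamma'\delta$ subject to $\Gamma\delta=\mu$ and $A\delta\le b$. This has the form (1) when only $\mu$ is estimated. Conversely, every model with $q=1$ can be written in this way, by treating $(\nu,\delta,\theta)$ as the nuisance parameter and imposing $\nu=\mu$.

## 3 Confidence Sets Based on the GCC Test

In this setting the GCC statistic is

$$T_n(\theta)=\min\{n\|\bar\mu_n-\nu\|^2:\ B\nu+D\delta\le d+G\theta\}.$$

Let $(\hat\mu,\hat\delta)$ be a minimizer and let $J$ be the set of inequalities active there. With subscript $J$ selecting rows, the DoF is

$$\hat s=\operatorname{rk}([B_J,D_J])-\operatorname{rk}(D_J).$$

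Let $c_s$ be the $1-\alpha$ quantile of $\chi^2_s$, with $c_0=0$. The test rejects if $T_n(\theta)>c_{\hat s}$ or if $\mathcal M(\theta)$ is empty. Let $CS_n$ be the set of accepted values. The rewriting in Example 2 adds $k+1$ to both ranks and leaves the test unchanged.

We use one result from CSS. Let $\hat r$ be the dimension of the normal cone of $\mathcal M(\theta)$ at $\hat\mu$. Their Theorem 1 states that $\hat r\le\hat s$ always, and that for each fixed $\theta$ equality holds outside a Lebesgue null set of values of $\bar\mu_n$. Also, $\hat s\le\operatorname{rk}(B_J)\le k$, and $\hat r\ge1$ when $T_n(\theta)>0$. Therefore

$$\{\theta:T_n(\theta)\le c_1\}\ \subseteq\ CS_n\ \subseteq\ \{\theta:T_n(\theta)\le c_k\}.\tag{2}$$

The function $\sqrt{T_n}$ is convex, because the set of pairs $(\nu,\theta)$ satisfying (1) is convex. Its minimum is attained, because the union of the sets $\mathcal M(\theta)$ is a polyhedron. The set of minimizers, $\hat\Theta$, is the *estimated identified set*.

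**Convex procedures.** Fix $\beta\in(2\alpha,1)$. A pair $(\mu,\theta)$ is *detectable* if $P_\mu(\theta\notin CS_n)\ge\beta$. A *convex procedure with multiple $K$* is a random convex set $\mathcal C\subseteq\mathbb R^q$ computed from $Kn$ observations. It may be randomized and tailored to the model. It *matches the test* if

$$\begin{aligned}P_\mu(\theta\in\mathcal C)&\ge1-\alpha&&\text{whenever }\theta\in\Theta(\mu),\\ P_\mu(\theta\notin\mathcal C)&\ge\beta&&\text{whenever }(\mu,\theta)\text{ is detectable.}\end{aligned}\tag{3}$$

Let $K^*(k,q)$ be the smallest positive integer $K$ such that every model with $k$ moments and $q$ parameters has a matching convex procedure with multiple $K$. Without the convexity requirement, $CS_n$ would satisfy (3) with $K=1$.

**Bisection.** Let $q=1$. A *starting rule* chooses a point $l\in\hat\Theta$ and a step $w>0$ as Borel functions of $\hat\Theta$.

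The upward search tests $l+w,\ l+2w,\ l+4w,\dots$ until the first rejection. The rejected point and its predecessor (possibly $l$) form a bracket. The search then repeatedly tests the midpoint, which replaces the lower end if accepted and the upper end if rejected. The upper endpoint is the limit of the brackets, or $+\infty$ if no rejection occurs.

The downward search is symmetric and may have its own starting rule. Let $CI^{\rm bis}_n$ be the closed interval between the two endpoints.

**Remarks:** (1) Dividing $d$, $G$ and $\mu$ by $\sqrt n$ turns a model at sample size one into an equivalent model at sample size $n$. The worst-case quantities below therefore do not depend on $n$.

(2) Small models already have disconnected confidence sets. Take $n=1$, $\mu=0$, and the inequalities $|\mu_1|\le\theta$ and $|\mu_2|\le L\theta$. Write $Z$ for the observation. The test accepts $\theta=0$ when $\|Z\|^2\le c_2$, and it accepts all large $\theta$. In the limit $L\to\infty$, it rejects $\theta=L^{-1/2}$ when $Z_1^2>c_1$. For $\alpha=0.05$, these two events occur together with probability about $0.025$.

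## 4 Theoretical Properties

The first theorem covers all convex procedures. The other two cover bisection and the convex hull.

### 4.1 The Price of Convexity

**Theorem 1.** *Let $0<2\alpha<\beta<1$.*

*(a) For a scalar parameter,*

$$\lim_{k\to\infty}\frac{K^*(k,1)}{\log\log k}=\frac1{(z_{1-\alpha}+z_\beta)^2}.$$

*(b) There are constants $0<c<C<\infty$, depending only on $\alpha$ and $\beta$, such that*

$$ck\le K^*(k,q)\le Ck\qquad\text{for all }k\ge1\text{ and }q\ge2.$$

**Remarks:** (1) No valid interval can match the test in all models with a fixed multiple of the data, whatever statistic and critical value it uses. The loss for a scalar parameter nevertheless grows very slowly. The constant in part (a) is about $0.16$ when $\alpha=0.05$ and $\beta=0.8$. Part (a) is a limit and does not give the value of $K^*$ for moderate $k$.

(2) The lower bound in part (a) uses $O(k)$ inequalities and nuisance parameters. The lower bound in part (b) uses no nuisance parameters but about $e^{k/20}$ inequalities. Both use coefficients of very different magnitudes.

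(3) The lower bounds carry over to any larger class of models, including models with estimated Jacobians. The upper bounds are proved only for the setting of Section 2.

### 4.2 Worst-Case Coverage of Bisection

**Theorem 2.** *Let $q=1$. For every $k\ge1$, $n\ge1$, $\alpha\in(0,1)$ and every choice of starting rules,*

$$\inf P_\mu(\theta\in CI^{\rm bis}_n)=P(\chi^2_k\le c_1),$$

*where the infimum is over models with $k$ moments, means $\mu$, and $\theta\in\Theta(\mu)$.*

**Remarks:** (1) At the nominal 95% level the values are as follows.

| Number of moments | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Worst-case coverage | 0.95 | 0.85 | 0.72 | 0.43 | 0.05 |

(2) The undercoverage persists asymptotically. Rescale the model in the proof as in Remark (1) of Section 3. Then $B$ is fixed, $\mu=0$, the intercepts tend to zero, and the Jacobian is known. Assumptions 1 and 2 of CSS hold along this sequence. Their validity theorem is not contradicted, because it concerns $CS_n$.

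(3) The proof applies to any critical values $0<c_1\le\dots\le c_k$. Bisection is therefore valid in all models only if $c_1$ is at least the $1-\alpha$ quantile of $\chi^2_k$. This removes all gains from the data-dependent DoF. The upper bound on coverage also holds for the refined GCC test, which rejects whenever the GCC test does.

(4) The least favorable models have many inequalities and require many bisection steps. The theorem does not say that the particular intervals reported by CSS undercover.

### 4.3 Power and Computation of the Convex Hull

**Theorem 3.** *Let $q=1$ and $0<2\alpha<\beta<1$. In parts (b) and (c), let $n=1$, fix $\eta>0$, and write $x$ for the observation.*

*(a) There is a $c>0$ with the following property. For any integers $1\le K_k\le ck$, there are intersection bound models with $k$ moments and detectable pairs $(\mu,\theta)$ such that $P_\mu(\theta\in\operatorname{conv}CS_{K_kn})\to1$ as $k\to\infty$.*

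*(b) Fix $k\ge2$. From any Boolean formula in conjunctive normal form, one can construct in polynomial time a model with $k$ moments and rational coefficients such that the following holds. For every $x$ with $\|x\|_\infty\le1/\eta$ and $x_2=\dots=x_k$, we have $\min_\theta T_1(\theta)=0$, and*

$$\sup CS_1-\sup\hat\Theta$$

*is within $2\eta$ of $\sqrt{c_k}$ if the formula is satisfiable and within $2\eta$ of $\sqrt{c_1}$ if it is not.*

*(c) There is a $c>0$ such that, for all large $p$, some model with two moments and $O(p)$ inequalities and nuisance parameters has a set $CS_1$ with at least $c2^p$ connected components for every $x$ with $\|x\|_\infty\le1/\eta$.*

**Remarks:** (1) In part (b), $\sup\hat\Theta$ is the value of a linear program. So for $k=2$ and $\alpha=0.05$, it is NP-hard to compute the upper endpoint of the hull to within $0.24$. In the constructed model this is about a quarter of a standard error. When $k=2$, the conclusion holds on a whole box of samples, whose probability under $\mu=0$ is as close to one as desired.

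(2) The ratio $\sqrt{c_k/c_1}$ in part (b) is the largest possible. When $\min T_1=0$, convexity of $\sqrt{T_1}$ implies that the outer set in (2) extends beyond $\hat\Theta$ at most $\sqrt{c_k/c_1}$ times as far as the inner set.

(3) A valid interval can still be computed by a grid search. Divide the parameter space into cells in advance. Test the hypothesis that $\theta$ lies in each cell, treating $\theta$ as a nuisance parameter, and report the hull of the accepted cells. The cell containing the true value is accepted with probability at least $1-\alpha$.

## 5 Conclusion

The guarantees of the GCC test do not pass automatically to confidence intervals, even with Gaussian moments, known variance and known Jacobian. In the worst case, bisection loses coverage, while the convex hull loses power and tractability. For a scalar parameter, the unavoidable cost in sample size is an iterated logarithm of the number of moments. For two or more parameters, it is proportional to that number.

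## Appendix A: Proofs of Theorems 1–3

We set $n=1$ and write $X\sim N(\mu,I_k)$ for one observation. For a given $\theta$, let $\hat\mu$ be the projection of $X$ onto $\mathcal M(\theta)$ and let $\rho=\|X-\hat\mu\|$. When $\rho>0$, define

$$u=(X-\hat\mu)/\rho,\qquad\Delta=u'(\mu-\hat\mu).$$

The projection satisfies

$$u'\nu\le u'\hat\mu\quad\text{for all }\nu\in\mathcal M(\theta).\tag{4}$$

By Lemma 1, the conditional rejection probability given $(\hat\mu,u)$ is $\pi_{\hat r}(\Delta)$. Each $\pi_s$ is continuous and increasing, $\pi_s(0)=\alpha$, and $\pi_s(\Delta)\to\Phi(\Delta/\sqrt2-z_{1-\alpha})$ as $s\to\infty$. This limit equals $\beta$ at

$$a_*=\sqrt2\,(z_{1-\alpha}+z_\beta)>0.$$

Both lower bounds in Theorem 1 use the following observation. Suppose $\mathcal C$ is convex and satisfies (3). Suppose also that $(\mu,\theta)$ is detectable and that $M\theta\in\Theta(\mu)$ for some $M>1$. If $\mathcal C$ excludes $\theta$, it excludes $0$ or $M\theta$. Hence

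$$P_\mu(0\notin\mathcal C)\ge\beta-\alpha.\tag{5}$$

### A.1 Proof of Theorem 1(a): Upper Bound

**Step 1: Constants.** Fix $\epsilon>0$ and $0<a_2<a_1<a_*$. By Lemma 1 we can choose, in order:

- $\beta_-\in(\alpha,\beta)$ and $s_0$ such that $\pi_s(a_1)\le\beta_-$ for all $s>s_0$;
- $a_0\in(0,a_1)$ such that $\pi_s(a_0)\le\beta_-$ for all $s\le s_0$, and hence for all $s$;
- $\rho_0>\sqrt{c_1}$ such that the law in Lemma 1(a) gives $\{\rho>\rho_0\}$ probability at most $\beta_-$ whenever $s\le s_0$ and $\Delta\le a_1$;
- an integer $R$ such that $(1-\beta+\beta_-)^R\le(1-\beta)/2$.

None of these constants depends on $k$ or on the model.

**Step 2: The interval.** Let $K_1=\lceil2(1+\epsilon)a_2^{-2}\log\log k\rceil$. Use $R$ observations $X_1,\dots,X_R$ and the mean $Y$ of $K_1$ further observations. Let $U(x,b)$ be the set of directions $u$ computed from the observation $x$, as $\theta$ ranges over the values with $\sqrt{c_1}\le\rho\le b$.

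Let $\mathcal R$ be the set of $\nu\in\mathbb R^k$ such that, for every $i\le R$:

1. $\|X_i-\nu\|\le k$;
2. $u'(Y-\nu)\le a_2$ for all $u\in U(X_i,k)$;
3. $u'(Y-\nu)\le a_0/2$ for all $u\in U(X_i,\rho_0)$.

The set $\mathcal R$ is convex. So $\mathcal C=\{\theta:\mathcal M(\theta)\cap\mathcal R\ne\emptyset\}$ is the projection of a convex set, and is an interval.

**Step 3: Coverage.** Apply Markov's inequality to condition 1. Apply Lemma 2 to conditions 2 and 3, conditionally on $X_i$. For large $k$,

$$P_\mu(\mu\notin\mathcal R)\le\frac Rk+O(\log k)\,e^{-(a_2\sqrt{K_1}-1)^2/2}+O(1)\,e^{-(a_0\sqrt{K_1}/2-1)^2/2}.$$

The bound does not depend on the model or on $\mu$, and it tends to zero. If $\mu\in\mathcal R$, then $\Theta(\mu)\subseteq\mathcal C$. This gives the first line of (3) for large $k$.

**Step 4: Power.** Let $(\mu,\theta)$ be detectable. We may assume that $\mathcal M(\theta)$ is nonempty. Call an observation *good* if $\rho>\sqrt{c_1}$ and at least one of the following holds:

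- $\Delta>a_1$;
- $\Delta>a_0$ and $\rho\le\rho_0$.

Given $(\hat\mu,u)$, consider the probability that the test rejects but the observation is not good. Rejection implies $\rho>\sqrt{c_1}$, so this probability is zero if $\Delta>a_1$. It is at most $\pi_{\hat r}(a_0)\le\beta_-$ if $\Delta\le a_0$. If $a_0<\Delta\le a_1$, it is at most $\beta_-$ by the choice of $s_0$ when $\hat r>s_0$, and by the choice of $\rho_0$ otherwise.

An observation is therefore good with probability at least $\beta-\beta_-$. At least one $X_i$ is good with probability at least $(1+\beta)/2$.

Take the first good $X_i$. Conditionally on $X_1,\dots,X_R$, its direction satisfies $u'(Y-\mu)\sim N(0,1/K_1)$. So $u'(Y-\mu)>-\min\{a_1-a_2,a_0/2\}$ with probability tending to one, uniformly. By (4), every $\nu\in\mathcal M(\theta)$ satisfies

$$u'(Y-\nu)\ge\Delta+u'(Y-\mu).$$

On these events, $\nu$ violates condition 1 if $\rho>k$. It violates condition 2 if $\rho\le k$ and $\Delta>a_1$. It violates condition 3 in the remaining case. Hence $\theta\notin\mathcal C$, which gives the second line of (3) for large $k$.

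Thus $K^*(k,1)\le R+K_1$ for large $k$. Letting $\epsilon\downarrow0$ and $a_2\uparrow a_*$ gives $\limsup K^*(k,1)/\log\log k\le2/a_*^2$. ∎

### A.2 Proof of Theorem 1(a): Lower Bound

**Step 1: The model.** Fix $a>a_1>a_*$. Choose $\gamma\in(0,1]$ and then an integer $N\ge2$ such that

$$a\left[(1+\gamma^2)\left(1+\frac{16}{\gamma^2N}\right)\right]^{-1/2}>a_1.\tag{6}$$

Let $m=\lfloor\log(k/3)/\log N\rfloor$. For $l=1,\dots,m$, block $l$ has coordinates $\mu_{l0},\mu_{l1},\dots,\mu_{lN^l}$. The first $i$ blocks have at most $3N^i$ coordinates in total, so all blocks fit in $\mathbb R^k$. Any remaining coordinates are unrestricted. For $L>1$, impose

$$\mu_{l0}+\gamma N^{-l/2}\sum_{j=1}^{N^l}|\mu_{lj}|+L^l\theta\le0,\qquad l=1,\dots,m.$$

This has the form (1), with nuisance parameters $\delta_{lj}\ge\pm\mu_{lj}$. Let $\mu^i=a\,e_{i0}$, where $e_{i0}$ is a coordinate vector, and let $\theta_i=-L^{-i-1/2}$.

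**Step 2: Detectability.** We show that there is an $i_0$, not depending on $k$, such that $(\mu^i,\theta_i)$ is detectable for all $i_0<i\le m$ once $L$ is large. The choice of $L$ may depend on $k$.

The set $\mathcal M(\theta_i)$ is a product over blocks. Its $l$th factor is a cone shifted by $h_le_{l0}$, where $h_l=L^{l-i-1/2}$. The residual $v_l=X_l-\hat\mu_l$ lies in the polar cone and is orthogonal to $\hat\mu_l-h_le_{l0}$. Membership in the polar cone means $|v_{lj}|\le\gamma N^{-l/2}v_{l0}$ for $j\ge1$. Therefore

$$v_{l0}\ge\|v_l\|/\sqrt{1+\gamma^2},\qquad v_l'\hat\mu_l=h_lv_{l0}.\tag{7}$$

Under $\mu^i$, consider three events.

- $v_l=0$ for all $l>i$. Its probability tends to one as $L\to\infty$, since $h_l\ge L^{1/2}$ for these blocks.
- $\sum_{l<i}\|v_l\|^2\le4N^{i-1}$. Each factor contains zero, so $\|v_l\|\le\|X_l\|$. By the law of large numbers, the probability tends to one as $i\to\infty$.
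- $\|v_i\|\ge\gamma N^{i/2}/2$. The constraint function is $\sqrt2$-Lipschitz and $h_i\le1$, so $\sqrt2\|v_i\|\ge X_{i0}+\gamma N^{-i/2}\sum_{j\ge1}|X_{ij}|-1$. Since $E|X_{ij}|/\sqrt2=\pi^{-1/2}>1/2$, the probability tends to one as $i\to\infty$.

The last two limits are uniform in $k$ and $L$. On the three events, $\rho^2\le\|v_i\|^2(1+16/(\gamma^2N))$. By (6) and (7),

$$\Delta=\frac{av_{i0}-\sum_{l\le i}h_lv_{l0}}{\rho}\ge\frac{av_{i0}}{\rho}-mL^{-1/2}>a_1$$

for large $L$.

Choose $\beta_+>\beta$ and $s_0$ such that $\pi_s(a_1)\ge\beta_+$ for all $s>s_0$. For large $i$, the third event implies $\rho^2>c_{s_0}$. Acceptance then requires either that one of the three events fails, or that the test accepts with $\hat r>s_0$ and $\Delta>a_1$. The latter has probability at most $1-\beta_+$. Choose $i_0$ and then $L$ so that the former has probability at most $\beta_+-\beta$. This proves the claim.

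**Step 3: Indistinguishability.** Let $\mathcal C$ match the test with multiple $K$. We have $\Theta(\mu^i)=(-\infty,-aL^{-i}]$, so (5) applies to each of the $m_1=m-i_0$ detectable pairs. Also $0\in\Theta(0)$, so $P_0(0\notin\mathcal C)\le\alpha$. Averaging (5) over $i$ gives

$$\beta-2\alpha\le\frac12E\Big|\frac1{m_1}\sum_{i_0<i\le m}\Lambda_i-1\Big|,\qquad\Lambda_i=e^{bZ_i-b^2/2},\quad b=a\sqrt K.$$

Here $\Lambda_i$ is the likelihood ratio of $\mu^i$ to $0$, and the $Z_i$ are independent standard normals.

Choose $t$ with $\Phi(-t)=(\beta-2\alpha)/2$. The variable $\Lambda_i1\{Z_i>b+t\}$ has mean $\Phi(-t)$. The variable $\Lambda_i1\{Z_i\le b+t\}$ has mean at most one and is bounded by $e^{b^2/2+bt}$, so its variance is at most $e^{b^2/2+bt}$. Consequently,

$$\beta-2\alpha\le\Phi(-t)+\tfrac12\big(e^{b^2/2+bt}/m_1\big)^{1/2}.$$

Hence $b^2/2+bt\ge\log m_1+2\log(\beta-2\alpha)$. Since $\log m_1=\log\log k+O(1)$, we obtain $\liminf K^*(k,1)/\log\log k\ge2/a^2$. Let $a\downarrow a_*$. ∎

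### A.3 Proof of Theorem 1(b)

**Upper bound.** By (4), $\Delta\le\operatorname{dist}(\mu,\mathcal M(\theta))$. The constant $a_0$ of Section A.1 satisfies $\pi_s(a_0)\le\beta_-<\beta$ for all $s$. So every detectable pair has $\operatorname{dist}(\mu,\mathcal M(\theta))>a_0$.

Let $Y$ be the mean of $K$ observations, and let $\mathcal C=\{\theta:\operatorname{dist}(Y,\mathcal M(\theta))\le a_0/2\}$. This set is convex. If $\|Y-\mu\|\le a_0/2$, it contains $\Theta(\mu)$ and excludes every $\theta$ for which $(\mu,\theta)$ is detectable. By Markov's inequality, (3) holds once $4k/(Ka_0^2)\le\min\{\alpha,1-\beta\}$.

**Lower bound.** It suffices to treat $q=2$, since further coordinates of $\theta$ can be left out of the inequalities. It also suffices to treat large $k$, since $K^*\ge1$. Let

$$a=\sqrt{c_1}+z_\beta+1>0,\qquad K=\lfloor k/(160a^2)\rfloor,\qquad N=\lfloor e^{k/20}\rfloor.$$

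Draw $\xi_1,\dots,\xi_{2N}$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. By Hoeffding's inequality,

$$\xi_i'\xi_j\le1/2\quad\text{for all }i\ne j\tag{8}$$

fails with probability at most $2N^2e^{-k/8}$, which tends to zero.

Let $\mu^i=2a\xi_i$. Let $\Lambda_i$ be the likelihood ratio of $\mu^i$ to $0$ for $K$ observations, so that $E_0\Lambda_i^2=e^{4a^2K}$. Given the data, the differences $\Lambda_i-\Lambda_{N+i}$ are independent with mean zero. Therefore

$$E_\xi E_0\Big[\frac1N\sum_{i\le N}(\Lambda_i-\Lambda_{N+i})\Big]^2\le\frac{2e^{4a^2K}}N\le\frac{2e^{k/40}}N\to0.$$

For large $k$ we can thus fix the $\xi_i$ so that (8) holds and the uniform mixtures over $\{\mu^i:i\le N\}$ and $\{\mu^i:i>N\}$ are less than $\beta-2\alpha$ apart in total variation.

Consider the model

$$\xi_j'\mu\le a+L^{-j}\theta_1+L^j\theta_2,\qquad j=1,\dots,N.$$

By (8), $0\in\Theta(\mu^i)$ for every $i>N$.

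For $i\le N$, let $\theta^i=L^{-1/2}(L^i,L^{-i})$. At $\theta^i$, the right side of inequality $i$ is $a+2L^{-1/2}$, and every other right side exceeds $L^{1/2}$. As $L\to\infty$, the projection onto half-space $i$ satisfies the other inequalities strictly with probability tending to one. So the rejection probability under $\mu^i$ tends to $\Phi(a-\sqrt{c_1})>\beta$. Fix $L$ so that all these pairs are detectable.

The right sides at $M\theta^i$ tend to infinity with $M$, so $M\theta^i\in\Theta(\mu^i)$ for large $M$. By (5), a matching convex procedure excludes $0$ with probability at least $\beta-\alpha$ under the first mixture. By (3), it does so with probability at most $\alpha$ under the second. This is impossible with $K$ or fewer observations. Hence $K^*(k,2)>K$. ∎

### A.4 Proof of Theorem 2

**Lower bound.** Let $\theta\in\Theta(\mu)$, so that $T_1(\theta)\le\|X-\mu\|^2$. Suppose $\|X-\mu\|^2\le c_1$. Then $\{T_1\le c_1\}$ is an interval containing $\theta$ and $\hat\Theta$. By (2), all its points are accepted. Every rejected point above the starting point therefore exceeds $\theta$, so the upper endpoint is at least $\theta$. The lower endpoint is treated in the same way. Coverage is thus at least $P(\chi^2_k\le c_1)$.

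For the upper bound, we construct small nested polytopes around zero. Nearly every sample with $\|X\|^2>c_1$ projects onto a facet of one of them, and the search is made to visit them all.

**Step 1: Directions.** Fix $r\in(0,1)$, $R>1$ and $\epsilon>0$. Let $m=\lceil(1+4R/r)^k\rceil$ and $r_i=r(2-i/m)$ for $i=0,\dots,m$. Choose $\zeta\in(0,1)$ so small that

$$\frac{r_i+r/(2m)}{1-\zeta^2/2}<r_{i-1},\qquad i=1,\dots,m.\tag{9}$$

Let $\zeta_0=r\zeta/(2R)$. Let $\mathcal N$ be a maximal set of unit vectors with pairwise distances at least $\zeta_0$. By a volume comparison, a ball of radius $\zeta$ contains at most $(1+2\zeta/\zeta_0)^k\le m$ points of $\mathcal N$. Greedy coloring therefore splits $\mathcal N$ into $m$ classes, each with pairwise distances at least $\zeta$.

Extend the classes to maximal sets $A_1,\dots,A_m$ of unit vectors with pairwise distances at least $\zeta$. Maximality gives

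$$\max_{a\in A_i}a'\nu\ge(1-\zeta^2/2)\|\nu\|\quad\text{for all }\nu.\tag{10}$$

**Step 2: The model.** For $t\in\mathbb R$ and $R/r=w_1<w_2<\dots<w_m$, write $\tau=t-\theta$ and impose

$$\tau\ge0,\qquad\|\mu\|_\infty\le r_0+\tau,\qquad a'\mu\le r_i+w_i\tau\quad(a\in A_i,\ i=1,\dots,m).$$

Take $\mu=0$. Then $t\in\Theta(0)$, and every $\theta>t$ is rejected. With $w_{m+1}=\infty$, define

$$W_i=\{\tau>0:\ r/w_{i+1}\le\tau\le r/(2mw_i)\},$$

$$\mathcal E=\{x:\ \sqrt{c_1}+2r<\|x\|\le R,\ \|x\|_\infty\ge3r\}.$$

We claim that for every $x\in\mathcal E$ there is an $i$ such that the test rejects at all $\tau\in W_i$.

Choose $a\in\mathcal N$ at distance less than $\zeta_0$ from $x/\|x\|$, and let $i$ be its class. Take $\tau\in W_i$ and set $\lambda=r_i+w_i\tau$, so that $r\le\lambda\le r_i+r/(2m)$. By (9) and (10), the polytope $Q=\{\nu:b'\nu\le\lambda\text{ for all }b\in A_i\}$ lies in the open ball of radius $r_{i-1}$.

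The box inequalities and those of classes $j<i$ have right sides at least $r_{i-1}$. Those of classes $j>i$ have right sides at least $2r\ge r_{i-1}$. All have unit normals, so they are slack on $Q$. Thus $\mathcal M(\theta)=Q$.

Let $x_\perp=x-(a'x)a$. Then $\|x_\perp\|<R\zeta_0=r\zeta/2$ and $a'x>\|x\|-r/2>\lambda$. Put $z=\lambda a+x_\perp$. For $b\in A_i\setminus\{a\}$, we have $\|b-a\|\ge\zeta$, and so

$$b'z=\lambda-\tfrac\lambda2\|b-a\|^2+(b-a)'x_\perp<\lambda.$$

Hence $z\in Q$, and only the inequality with normal $a$ is active at $z$. Since $x-z$ is a positive multiple of $a$, the point $z$ is the projection of $x$. Therefore $\hat s=1$ and $\rho>\|x\|-2r>\sqrt{c_1}$. This proves the claim.

**Step 3: Choice of $t$.** Let $\xi=\|X\|_\infty-2r$, which has a density. On $\mathcal E$ we have $\xi\ge r$ and $w_i\xi\ge R$. Thus $\hat\Theta=(-\infty,y]$ with $y=t-\xi$, whatever $w_2,\dots,w_m$ are.

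The upward search tests only points in $l(y)+w(y)\mathbb Q$, where $l(y)$ and $w(y)$ come from the starting rule. The Borel set

$$\{(y,\xi):\ y+\xi\in l(y)+w(y)\mathbb Q\}$$

has a countable section for each $y$, so it has planar measure zero. Change variables to $(t,\xi)$ and apply Fubini's theorem. For almost every $t$, with probability one on $\mathcal E$, the value $t$ is not in $l(y)+w(y)\mathbb Q$. Fix such a $t$.

**Step 4: Choice of the weights.** Consider an *ideal* search that uses the same starting rule but accepts exactly the points below $t$. Almost surely on $\mathcal E$, its brackets shrink to $t$ and always contain $t$ in their interior. It therefore tests arbitrarily small positive values of $\tau$. These values do not depend on $w_2,\dots,w_m$.

Given $w_i$, choose $w_{i+1}$ so large that the probability that $X\in\mathcal E$ and the ideal search misses $W_i$ is at most $\epsilon/m$. For $W_m$ this probability is zero. Apart from an event of probability at most $\epsilon$, the ideal search visits every $W_i$ whenever $X\in\mathcal E$.

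The actual search follows the ideal search until it first rejects a point below $t$. If the ideal search visits every $W_i$, Step 2 shows that such a rejection occurs. The upper endpoint is then below $t$. Hence

$$P_0(t\in CI^{\rm bis}_1)\le P_0(X\notin\mathcal E)+\epsilon.$$

The right side tends to $P(\chi^2_k\le c_1)$ as $r\downarrow0$, $\epsilon\downarrow0$ and $R\uparrow\infty$. ∎

### A.5 Proof of Theorem 3(a)

Let $a=\sqrt{c_1}+z_\beta+1$, $c=1/(20(a+1)^2)$ and $K=K_k$. Take the inequalities $\mu_1+\theta\le0$ and $\mu_j+L\theta\le0$ for $j\ge2$. Let $\mu_1=0$ and $\mu_j=-L(a+1)-K^{-1/2}$ for $j\ge2$.

At $\theta=a$, the last $k-1$ inequalities have slack greater than $L$. As $L\to\infty$, the rejection probability with one observation tends to $\Phi(a-\sqrt{c_1})>\beta$. Fix $L$ so that $(\mu,a)$ is detectable.

With $K$ observations, at $\theta=a+1$,

$$T_K=\big(Z_1+\sqrt K(a+1)\big)_+^2+\sum_{j\ge2}(Z_j-1)_+^2,\qquad\hat s\ge\sum_{j\ge2}1\{Z_j>1\},$$

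where the $Z_j$ are independent standard normals. We have $E(Z_j-1)_+^2=2\Phi(-1)-\phi(1)<0.08$ and $\Phi(-1)>0.15$. So $T_K\le0.13k$ and $\hat s\ge0.15k$ with probability tending to one.

Since $c_s/s\to1$, the value $a+1$ is accepted with probability tending to one. All sufficiently negative values are also accepted. The hull then contains $a$. ∎

### A.6 Proof of Theorem 3(b) and (c)

By decreasing $\eta$, we may assume that it is rational and smaller than each of $1$, $\sqrt{c_1}/2$ and $(\sqrt{c_k}-\sqrt{c_1})/2$. By adding a new variable and a unit clause, we may assume that some assignment falsifies the formula. Let $N$ be the number of variables.

Fix an integer $H\ge1/\eta+\sqrt{c_k}+3$ and an integer $p$ with $2H2^{-p}\le\eta/4$. Divide $[-H,H]$ into $2^p$ closed *cells* of equal length.

**Step 1: Encoding assignments in $\theta$.** Define

$$g_0=\frac{\theta+H}{2H},\qquad g_j=\max\{2g_{j-1}-1,\ 1-2g_{j-1}\},\quad j=1,\dots,p+N.$$

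On each cell, $g_p$ takes every value in $[0,1]$. Declare variable $v$ true if $g_{p+v-1}>1/2$. Give its positive literal the value $g_{p+v-1}-1/2$ and its negative literal the opposite value. Give each clause the maximum value of its literals. Let $\psi$ be the maximum of the negatives of the clause values.

Every assignment occurs in every cell, with all literal values at least $2^{-N-1}$ in absolute value. To see this, set $g_{p+N}=1/2$ and work backward through $g_{j-1}=(1\pm g_j)/2$, choosing the signs to match the assignment. By induction, $g_{p+N-i}\in[2^{-i-1},1-2^{-i-1}]$. The claim follows because $|g_{j-1}-1/2|=g_j/2$.

Let $\Lambda=2^{N+2}H$ and $\sigma(\theta)=H+\Lambda\psi$. The function $\sigma$ is continuous. A falsifying assignment gives $\psi\ge0$, so $\sigma$ has these properties:

- Every cell contains a point with $\sigma\ge H$.
- If the formula is unsatisfiable, then $\sigma\ge H$ everywhere.
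- If it is satisfiable, then every cell contains a point with $\sigma\le-H$.

**Step 2: The model.** List $g_1,\dots,g_{p+N}$, the clause values and $\psi$, in this order, as $y_1,\dots,y_{m-1}$. They depend only on $\theta$ and lie in $[-1,1]$. Add

$$y_m=\max\{0,\ \mu_2-H-\Lambda y_{m-1},\ \dots,\ \mu_k-H-\Lambda y_{m-1}\}.$$

Each $y_i$ is a maximum of affine functions $\ell(\theta,\mu,y_1,\dots,y_{i-1})$. The coefficients on the earlier $y_j$ are at most $\Lambda$ in absolute value.

Let $\varepsilon=\eta/(8\Lambda)$. The model imposes $|\theta|\le H$, the inequality $\delta_i\ge\ell(\theta,\mu,\delta_1,\dots,\delta_{i-1})$ for each of these affine functions, and

$$\mu_1+\theta+\sum_{i=1}^m\varepsilon^i\delta_i\le0.\tag{11}$$

It can be written down in polynomial time. By Lemma 3, for $|\theta|\le H$,

$$\mathcal M(\theta)=\big\{\nu:\ \nu_1+\theta+f(\theta)+\kappa\max\{0,\nu_2-\sigma,\dots,\nu_k-\sigma\}\le0\big\},$$

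where $\kappa=\varepsilon^m$ and $f=\sum_{i<m}\varepsilon^iy_i$. The function $f$ is continuous, and $|f|\le\eta/4$.

Let $b(\theta)=x_1+\theta+f(\theta)$. Then $\kappa|b|\le2H\varepsilon\le\eta/8$. Also $\rho\ge b$, because $\mathcal M(\theta)$ lies in the half-space $\{\nu:\nu_1+\theta+f\le0\}$.

**Step 3: Points with $\sigma\ge H$.** At such a point, $x_j<\sigma$ for all $j\ge2$. If $b\le0$, then $\rho=0$. If $b>0$, the projection is $x-be_1$. Lemma 3 and (11) then force $\hat\delta=y$. In particular $\hat\delta_m=0$, so every inequality involving $\mu_2,\dots,\mu_k$ is slack. Thus $\operatorname{rk}(B_J)=1$ and $\hat s=1$. The point is accepted if and only if $b\le\sqrt{c_1}$.

Some cell lies in the range $-3\eta/4\le\theta+x_1\le-\eta/4$. It contains a point with $\sigma\ge H$ and $b\le0$, so $\min T_1=0$. Since $\rho=0$ requires $b\le0$,

$$|\sup\hat\Theta+x_1|\le\eta.\tag{12}$$

If the formula is unsatisfiable, every point has $\sigma\ge H$. Then $|\sup CS_1+x_1-\sqrt{c_1}|\le\eta/4$. Together with (12), this proves the unsatisfiable case.

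**Step 4: The satisfiable case.** Take a cell on which $b>0$. The continuous function $x_2-\sigma-\kappa b/k$ is negative where $\sigma\ge H$ and positive where $\sigma\le-H$. It therefore has a zero in the cell.

The set $\mathcal M(\theta)$ has the vertex $v=(-\theta-f,\sigma,\dots,\sigma)$. Its normals there are $e_1$ and $e_1+\kappa e_j$ for $j\ge2$, which are linearly independent. At the zero just found, since $x_2=\dots=x_k$,

$$x-v=\frac bk\Big[e_1+\sum_{j\ge2}(e_1+\kappa e_j)\Big].$$

So $\hat\mu=v$ and $\hat r=k$, which gives $\hat s=k$. Moreover, $\rho\le b(1+\kappa)\le b+\eta/8$. Hence every cell on which $0<b\le\sqrt{c_k}-\eta/8$ contains an accepted point.

One such cell lies in the range $\sqrt{c_k}-\eta\le\theta+x_1\le\sqrt{c_k}-\eta/2$. Conversely, by (2), acceptance requires $b\le\sqrt{c_k}$. Therefore $|\sup CS_1+x_1-\sqrt{c_k}|\le\eta$. Together with (12), this proves part (b).

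**Step 5: Components.** Take $k=2$, fix a satisfiable formula, and let $p$ grow. The model has $O(p)$ inequalities and nuisance parameters. By Steps 3 and 4, every cell in the range

$$\sqrt{c_1}+\eta/2\le\theta+x_1\le\sqrt{c_2}-\eta/2$$

contains both an accepted point and a rejected point. The range has length at least $\eta$, so it contains at least $\eta2^p/(2H)-2$ cells. A connected component of $CS_1$ meets at most two of them. This proves part (c). ∎

## Appendix B: Lemmas

### B.1 Statements

Lemma 1(a) is the face-by-face conditioning argument behind the test in CS23, written for an arbitrary mean. Under the null hypothesis, (4) gives $\Delta\le0$, so the lemma also yields the finite-sample validity of the test.

**Lemma 1.** *Fix $\theta$ with $\mathcal M(\theta)\ne\emptyset$, and write $s=\hat r$.*

*(a) On $\{\rho>0\}$, the conditional density of $\rho$ given $(\hat\mu,u)$ is proportional to $\rho^{s-1}\exp(-\rho^2/2+\Delta\rho)$.*

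*(b) The upper tail probabilities of this law are continuous and nondecreasing in $\Delta$. The probability $\pi_s(\Delta)$ that it assigns to $\{\rho^2>c_s\}$ is increasing, and*

$$\pi_s(0)=\alpha,\qquad\lim_{s\to\infty}\pi_s(\Delta)=\Phi(\Delta/\sqrt2-z_{1-\alpha}).$$

The next lemma is the only step in the upper bound of Theorem 1(a) that requires $\theta$ to be scalar.

**Lemma 2.** *Let $q=1$, fix $x\in\mathbb R^k$ and $b>\sqrt{c_1}$, and let $U(x,b)$ be as in Section A.1. For $Z\sim N(0,I_k)$ and $t\ge0$,*

$$P\Big(\sup_{u\in U(x,b)}u'Z>1+t\Big)\le2\big\lceil\log_2(b/\sqrt{c_1})\big\rceil e^{-t^2/2}.$$

**Lemma 3.** *Let $y_i=\max_{\ell\in\mathcal L_i}\ell(y_1,\dots,y_{i-1})$ for $i=1,\dots,m$. Here each $\mathcal L_i$ is a finite set of affine functions whose slope coefficients are at most $\Lambda$ in absolute value. Let $0<\varepsilon<1/(2\Lambda+1)$. If $\delta_i\ge\ell(\delta_1,\dots,\delta_{i-1})$ for all $i$ and all $\ell\in\mathcal L_i$, then*

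$$\sum_i\varepsilon^i\delta_i\ge\sum_i\varepsilon^iy_i,$$

*with equality only if $\delta=y$.*

### B.2 Proofs

We use two standard results (Adler and Taylor, 2007, Theorems 2.2.3 and 2.1.1). Let $F$ and $\tilde F$ be centered, separable, almost surely bounded Gaussian processes on the same index set.

- *Sudakov–Fernique inequality.* If $E(F_a-F_b)^2\le E(\tilde F_a-\tilde F_b)^2$ for all $a,b$, then $E\sup F\le E\sup\tilde F$.
- *Borell–TIS inequality.* If $EF_a^2\le1$ for all $a$, then $P(\sup F>E\sup F+t)\le e^{-t^2/2}$ for $t\ge0$.

**Proof of Lemma 1.** (a) The sets $\operatorname{ri}(F)+N_F$ partition $\mathbb R^k$, where $F$ ranges over the nonempty faces of $\mathcal M(\theta)$ and $N_F$ is the normal cone of $F$. The cone $N_F$ spans the orthogonal complement of the directions of $F$.

On a piece with $s=\dim N_F\ge1$, write $x=\hat\mu+\rho u$. Lebesgue measure is then $\rho^{s-1}d\rho\,du\,d\hat\mu$, and $\rho$ ranges over $(0,\infty)$ for each $(\hat\mu,u)$. The result follows from

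$$\|x-\mu\|^2=\|\hat\mu-\mu\|^2+\rho^2-2\Delta\rho.$$

(b) The laws form an exponential family in $\Delta$, which gives continuity and monotonicity. At $\Delta=0$ the law is $\chi_s$, so $\pi_s(0)=\alpha$.

Let $V_s=\chi_s-\sqrt s$. Then $V_s\to_dN(0,1/2)$ and $\sqrt{c_s}-\sqrt s\to z_{1-\alpha}/\sqrt2$. The Euclidean norm is 1-Lipschitz and $|EV_s|\le1$. Gaussian concentration therefore gives $Ee^{tV_s}\le e^{|t|+t^2/2}$ for all $t$, so $e^{\Delta V_s}$ is uniformly integrable. Hence

$$\pi_s(\Delta)=\frac{E\big[e^{\Delta V_s}1\{V_s>\sqrt{c_s}-\sqrt s\}\big]}{Ee^{\Delta V_s}}\to P\Big(N(\Delta/2,1/2)>z_{1-\alpha}/\sqrt2\Big).$$

This is the stated limit. ∎

**Proof of Lemma 2.** Fix a minimizer $\hat\theta$ of the convex function $\rho(\theta)=\operatorname{dist}(x,\mathcal M(\theta))$. Let $\theta_1$ lie between $\hat\theta$ and $\theta_2$, with $0<\rho_1\le\rho_2<\infty$, where subscripts indicate the value of $\theta$.

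For $\lambda\in[0,1]$, the point $(1-\lambda)\hat\mu_1+\lambda\hat\mu_2$ belongs to $\mathcal M((1-\lambda)\theta_1+\lambda\theta_2)$. The function $\rho$ is nondecreasing from $\theta_1$ to $\theta_2$. Therefore

$$\|(1-\lambda)\rho_1u_1+\lambda\rho_2u_2\|\ge\rho_1,$$

with equality at $\lambda=0$. Differentiating at zero gives $u_1'u_2\ge\rho_1/\rho_2$. Consequently,

$$\|u_1-u_2\|^2\le2(1-\rho_1/\rho_2)\le2\log\rho_2-2\log\rho_1.\tag{13}$$

Cover the relevant values of $\theta$ by at most $2\lceil\log_2(b/\sqrt{c_1})\rceil$ pieces. Each piece lies on one side of $\hat\theta$ and has $\rho\in[a,2a]$ for some $a>0$.

On one piece, (13) bounds the increment variances of $u(\theta)'Z$ by those of $W(2\log(\rho(\theta)/a))$, where $W$ is standard Brownian motion. By the Sudakov–Fernique inequality, the expected supremum over the piece is at most

$$E\sup_{0\le v\le2\log2}W(v)=\sqrt{4\log2/\pi}<1.$$

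Apply the Borell–TIS inequality to each piece and add the bounds. ∎

**Proof of Lemma 3.** Let $h_i=\delta_i-y_i$. Using an affine function that attains the maximum defining $y_i$, we get $h_i\ge-\Lambda\sum_{j<i}|h_j|$. Hence $h_i\ge|h_i|-2\Lambda\sum_{j<i}|h_j|$. Multiply by $\varepsilon^i$ and sum:

$$\sum_i\varepsilon^ih_i\ge\Big(1-\frac{2\Lambda\varepsilon}{1-\varepsilon}\Big)\sum_i\varepsilon^i|h_i|.$$

The factor in parentheses is positive. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Armstrong, T. B. and Kolesár, M. (2018). A simple adjustment for bandwidth snooping. *Review of Economic Studies*, 85:732–765.

Bai, Y., Ponomarev, K., Santos, A., Shaikh, A. M., Tabord-Meehan, M., and Torgovitsky, A. (2026). Inference for linear systems with unknown coefficients. arXiv:2604.24904.

Blanchard, G., Carpentier, A., and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12:3713–3735.

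Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. *Review of Economic Studies*, 90:201–228.

Cox, G. F., Shi, X., and Shimizu, Y. (2025). Testing inequalities linear in nuisance parameters. arXiv:2510.27633.

Disser, Y. and Skutella, M. (2019). The simplex algorithm is NP-mighty. *ACM Transactions on Algorithms*, 15(1), Article 5.

Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35:36–72.

Fay, M. P. and Hunsberger, S. A. (2021). Practical valid inferences for the two-sample binomial problem. *Statistics Surveys*, 15:72–110.

Fearnley, J., Goldberg, P. W., Hollender, A., and Savani, R. (2024). The complexity of computing KKT solutions of quadratic programs. *Proceedings of the 56th ACM Symposium on Theory of Computing*.

Gabriel, K. R. (1969). Simultaneous test procedures: some theory of multiple comparisons. *Annals of Mathematical Statistics*, 40:224–250.

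Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Mikusheva, A. (2010). Robust confidence sets in the presence of weak instruments. *Journal of Econometrics*, 157:236–247.

Murty, K. G. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*, 19:213–219.

Schervish, M. J. (1996). P values: what they are and what they are not. *The American Statistician*, 50:203–206.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24:2477–2498.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21:163–179.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.
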